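# A Stretched-Exponential Lower Bound for Asymmetric Recurrent Natural Actor-Critic with Analytic Activations in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric recurrent natural actor-critic (Rec-NAC) trains a softmax policy on one diagonal recurrent layer with a linear readout, using a critic that sees privileged signals. We prove a limit on what any critic can achieve for this actor. In our two-step task, the agent sees two noisy frames of $d$ pixels and reports whether the pattern moved left or right. Guessing earns zero. A policy with $2\times2$ recurrent blocks and $8d$ units earns 99% of the maximum reward, and the information mismatch between critic and actor is below $0.01$. For tanh, and every activation that is bounded and analytic in a strip, a diagonal actor whose hidden weights have the scale of their initialization needs readout norm $\exp(\Omega(d^{1/6}))$ to earn 1%. Consequently, at every width and with any critic, Rec-NAC needs a cumulative update radius of $\exp(\Omega(d^{1/6}))$, provided that this radius is at most the square root of the width. For tanh we give converses. Diagonal actors solve the task with bounded hidden weights and readout norm $\exp(d^{O(1)})$, and also with polynomially large hidden and readout weights.

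## 1 Introduction

An agent that observes only part of its environment must often compare successive observations before it can act. The direction of a moving object, for example, appears in no single frame. Partially observable Markov decision processes (POMDPs) model such problems, and recurrent networks are a standard way to represent their policies.

Asymmetric methods give the critic extra information during training. This may be the state (Baisero & Amato, 2022) or any state-dependent signal (Ebi et al., 2026). Guarantees are known for tabular and linear critics (Cai et al., 2024; Lambrechts et al., 2025). Gözel (2026) analyzes an example in which an aliased critic misleads the actor and a state-based critic does not.

For recurrent networks, Cayci & Eryilmaz (2025) analyze Rec-NAC with independently recurrent neural networks (IndRNNs), whose recurrence matrix is diagonal. Anonymous (2027) adds a privileged input to the critic's head and argues that it can help even when the history determines it. That work splits the actor's error into an information-mismatch term and an approximation term. It suggests richer critics and mismatch reduction as routes to better guarantees. Both analyses give upper bounds, so neither shows when the learned policy must be poor. A large approximation error would not show this either, because a softmax policy only needs its logit difference to have the right sign most of the time.

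Known limitations of recurrent networks concern, for example, long memory (Wang et al., 2024) or the depth needed to compute a given function (Lizaire et al., 2026). Li et al. (2018) already recommend stacking IndRNN layers to mix channels over time. We need a bound on the return of a thresholded network. Our tools come from local concentration of Gaussian polynomials (Kane, 2013; O'Donnell et al., 2021; Kelley & Meka, 2022). Diakonikolas et al. (2025) use such tools for testing problems that are hard for all low-degree polynomials. Our problem is solved by a quadratic, so its hardness has to come from the architecture.

We make three contributions, all on a two-frame motion task.

1. We exhibit both extremes of the critic's representation benefit under the uniform policy. A privileged bit that the history determines removes all of the error for one reward. For a second reward, no additive privileged head removes any.
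2. We prove our main result, a lower bound for single-layer IndRNN actors with analytic activations. It trades the scale of the hidden weights against the logarithm of the readout norm. For tanh, we show that making either quantity polynomially large suffices.
3. We deduce a bound for every policy that Rec-NAC can reach near its initialization, at any width and with any critic.

To our knowledge, this is the first superpolynomial lower bound for attaining a nontrivial return with this actor on a constant-horizon task that a recurrent policy of linear size solves.

## 2 Background

### 2.1 Informed POMDPs

In an informed POMDP (Lambrechts et al., 2024), the state $s_t$ generates a privileged signal $i_t$, which in turn generates an observation $o_t$. A policy $\pi$ selects $a_t$ from the history $h_t=(o_0,a_0,\dots,o_t)$. Its return is $J(\pi)=\mathbb E\sum_t\gamma^tr_t$, where $0<\gamma<1$.

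### 2.2 Value functions and information mismatch

Let $Q_t^\pi$ be the expected discounted future reward given $(h_t,i_t,a_t)$. The information-mismatch error of Anonymous (2027) is
$$\varepsilon_{\rm info}=\sum_t\gamma^t\,\mathbb E\big[\operatorname{Var}(Q_t^\pi\mid h_t,a_t)\big].$$
It is also the discounted sum of the aliasing errors of a symmetric critic. We take definitions from that work and use none of its convergence results.

## 3 Recurrent Actor-Critic Architectures

### 3.1 Actor

Let $x_t$ encode $(o_t,a_t)$. An IndRNN of width $m$ computes
$$g^j_t=\varrho\big(w_jg^j_{t-1}+\langle U_j,x_t\rangle\big),\qquad g^j_{-1}=0,\qquad D_t(h_t,a_t)=\sum_{j=1}^mc_jg_t^j .$$
The policy is $\pi(a\mid h_t)\propto\exp D_t(h_t,a)$. We call $\sum_j|c_j|$ the *readout norm*.

**Assumption 1 (Analytic activation).** *The function $\varrho:\mathbb R\to\mathbb R$ has a bounded holomorphic extension to some strip $|\operatorname{Im}z|<\tau$.*

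This is stronger than the $C^2$ condition in the earlier analyses. It covers tanh, the logistic function and erf.

### 3.2 Asymmetric critic

The informed critic is $\Phi_t=F_t(h_t,a_t)+\psi(i_t)$, where $F_t$ is the output of a separate IndRNN. In Anonymous (2027), $\psi$ is linear. The symmetric critic has $\psi=0$.

### 3.3 Parameters reachable by Rec-NAC

Rec-NAC draws $w_j^0\sim\operatorname{Unif}(-\alpha,\alpha)$ and $U_j^0\sim\mathcal N(0,I)$, and freezes a readout with $|c_j|\le m^{-1/2}$. Units are duplicated with opposite readouts, so the initial logits vanish. Define
$$\Omega_\rho=\Big\{\theta=(w_j,U_j)_{j\le m}:\ |w_j-w_j^0|\le\rho/\sqrt m,\ \ \|U_j-U_j^0\|\le\rho/\sqrt m\ \text{ for all }j\Big\}.$$

Each recurrent natural policy-gradient (Rec-NPG) step adds $\eta_{\rm npg}$ times a direction from a max-norm ball whose radii are at most $\rho_G$. Whatever the critic returns, the first $N$ iterates therefore lie in $\Omega_\rho$ for the *cumulative radius* $\rho=N\eta_{\rm npg}\rho_G$. By the *kernel regime* we mean only that $\rho\le\sqrt m$.

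## 4 A Motion-Discrimination Task

Fix $d\ge3$ and a coherence $\kappa\in(0,1]$. Let $S$ be the cyclic shift on $\mathbb R^d$, so that $(Sy)_j=y_{j-1}$. Draw independently a uniform direction $\chi\in\{\pm1\}$ and vectors $y_0,\zeta\sim\mathcal N(0,I_d)$. Set
$$y_1=\kappa S^\chi y_0+\sqrt{1-\kappa^2}\,\zeta .$$

The states are $s_0=(0,y_0)$ and $s_1=(1,y_1,\chi)$, followed by an absorbing state. The actions are $\pm1$, and the only nonzero reward is $r_1=a_1\chi$. The signal may be anything between the observation and the full state. For $t\in\{0,1\}$, observations and network inputs are
$$o_t=\frac{y_t}{2\max(2\sqrt d,\|y_t\|)},\qquad x_t=(o_t,\,a_t/2).$$
Thus $\|x_t\|\le1$, as the earlier analyses require. The uniform policy earns $0$, and no policy earns more than $\gamma$.

We call a frame *clipped* if $\|y_t\|>2\sqrt d$. By Gaussian concentration, this has probability at most $e^{-d/2}$. Write $U_j=(4\sqrt d\,u_j,\,2v_j)$, so that on unclipped frames
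$$\langle U_j,x_t\rangle=\langle u_j,y_t\rangle+v_ja_t .$$
The *gain* of the network is $\max_j(1+|w_j|)(1+\|u_j\|)$. A typical unit has $\|u_j\|\approx1/4$ at initialization, so constant gain means that the hidden weights keep their initial scale.

For a first action $a$, let
$$\Delta_a=\tfrac12\big[D_1(o_0,a,o_1,+1)-D_1(o_0,a,o_1,-1)\big].$$
Then
$$J(\pi)=\gamma\,\mathbb E[\chi\tanh\Delta_{a_0}].\tag{1}$$

## 5 Limits of Rec-NAC with an Informed Critic

We first treat the critic, then the policy class, and finally the algorithm. The proofs are in Appendix B.

### 5.1 The representation effect in value estimation

A unit of an IndRNN reads both frames through the same vector. Such a projection carries no information about the direction of motion. This is a version of the time reversibility of scalar stationary Gaussian processes (see Weiss, 1975).

**Lemma 5.1 (Single units are blind to direction).** *For every $u\in\mathbb R^d$, the pair $(\langle u,o_0\rangle,\langle u,o_1\rangle)$ is independent of $\chi$.*

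**Proposition 5.1 (Extremes of the representation effect).** *Let the policy be uniform, and allow the critic any width, any weights and any bounded activation.*

1. *Take $\kappa=1$, replace the reward by $r_1=\chi$, and let $i_1=(o_1,\chi/2)$. Then $i_1$ is almost surely a function of the history. Every symmetric critic has $\mathbb E(\Phi_1-Q_1^\pi)^2\ge1$, while an informed critic with an unconstrained linear head has error $0$.*
2. *For the reward $r_1=a_1\chi$, every $\kappa$, every signal and every square-integrable head $\psi$,*
$$\mathbb E(\Phi_1-Q_1^\pi)^2=\mathbb E(Q_1^\pi)^2+\mathbb E\Phi_1^2 .$$

In the second case, no critic of this form improves on the zero function. This elementary obstruction does not limit policies: Theorem 5.2 below constructs IndRNN actors that solve the same task.

### 5.2 The trade-off between gain and readout norm

**Theorem 5.1 (Lower bound for diagonal actors).** *Suppose that Assumption 1 holds and $1/d\le\kappa\le1/2$. Let $\pi$ choose $a_0$ by any rule based on $o_0$. Let it choose $a_1$ by an IndRNN of any width, with gain at most $L$ and readout norm at most $B$, where $L,B\ge1$. Then*
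$$|J(\pi)|\le C\gamma\,\sqrt\kappa\;L\log^{3/2}(BL/\kappa),$$
*where $C$ depends only on $\varrho$.*

The main step concerns polynomials and places no bound on their coefficients. Let $\mathcal R_\ell$ be the linear span of the functions $P(\langle u,y_0\rangle,\langle u,y_1\rangle)$, over all $u\in\mathbb R^d$ and all bivariate polynomials $P$ of degree at most $\ell$. For independent $Z\sim\mathcal N(0,I_{2d})$ and $G\sim\mathcal N(0,I_d)$, put
$$Y^\pm=\sqrt{1-\kappa}\,Z+\sqrt\kappa\,(G,\,S^{\pm1}G).\tag{2}$$
Comparing covariances shows that $Y^\pm$ has the law of $(y_0,y_1)$ given $\chi=\pm1$. Moreover, $Y^+$ and $Y^-$ have the same first frame.

**Proposition 5.2 (Thresholds of low degree are nearly blind).** *There is an absolute constant $C$ such that, for $\kappa\le1/2$ and every $p\in\mathcal R_\ell$,*
$$\mathbb P\big(\operatorname{sign}p(Y^+)\ne\operatorname{sign}p(Y^-)\big)\le C\ell\sqrt\kappa .$$

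The proof shows that $p(Y^+)$ and $p(Y^-)$ have the same conditional mean given $Z$, and that each usually has the sign of this mean.

The next result shows that the task is easy and that both resources in Theorem 5.1 matter.

**Theorem 5.2 (Three ways to solve the task).** *Let $\varrho=\tanh$ and $\kappa\le1/2$. There is an absolute constant $C$ such that each of the following classes, with freely chosen readouts, contains a policy with $J(\pi)\ge\gamma\big(1-C/(\kappa^2d)\big)$.*

1. *Networks of width $8d$ with $2\times2$ recurrent blocks, recurrent entries in $\{0,\pm1\}$, $\|u_j\|\le1$ and readout norm $4d$.*
2. *IndRNNs whose width, gain and readout norm are at most $d^C$.*
3. *IndRNNs of width at most $d^C$, gain at most $2$ and readout norm at most $\exp(d^C)$.*

*Moreover, $\varepsilon_{\rm info}\le C/(\kappa^2d)$ for every policy and every signal.*

Fix $\epsilon\in(0,1/2)$ and take $\kappa=\lambda/\sqrt d$, with $\lambda$ a sufficiently large constant depending on $\epsilon$. For large $d$ we have $\varepsilon_{\rm info}\le\epsilon$, and the two theorems give the following for tanh.

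| Actor | Necessary for $J\ge\epsilon\gamma$ | Sufficient for $J\ge(1-\epsilon)\gamma$ |
|---|---|---|
| Diagonal, constant gain $L\ge2$ | $B=\exp(\Omega(d^{1/6}))$ | $B=\exp(d^{O(1)})$ |
| Diagonal, polynomial $B$ | $L=\Omega(d^{1/4}/\log^{3/2}d)$ | $L,B=d^{O(1)}$ |
| $2\times2$ blocks, unit-scale weights | | $B=4d$ |

At constant gain, the smallest successful readout norm is therefore $\exp(d^{\Theta(1)})$.

### 5.3 Consequences for Rec-NPG

The actor of Rec-NAC has readout norm up to $\sqrt m$, so Theorem 5.1 does not directly cover the infinite-width limit. The symmetric initialization lets us replace the readout norm by the radius.

**Corollary 5.1 (Every width and every critic).** *Suppose that Assumption 1 holds and $1/d\le\kappa\le1/2$. For every even $m$ and every $\rho\ge1$,*
$$\mathbb E\sup_{\theta\in\Omega_\rho}|J(\pi_\theta)|\le C\gamma\Big(1+\frac\rho{\sqrt m}\Big)\sqrt\kappa\,\log^{3/2}(\rho/\kappa).$$
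*The expectation is over the initialization, and $C$ depends only on $\varrho$ and $\alpha$.*

Take $\kappa=\lambda/\sqrt d$ as above. In the kernel regime, the best of the first $N$ iterates has expected return below $\epsilon\gamma$ unless
$$N\eta_{\rm npg}\rho_G\ge\exp\big(\Omega(d^{1/6})\big).$$
This remains true with the full state as signal, an exact critic and an exactly solved compatible regression.

In particular, the best-iterate guarantee cannot be improved to one whose only persistent error is a term that vanishes with $\varepsilon_{\rm info}$ uniformly in $d$, if $N$, $\eta_{\rm npg}$ and $\rho_G$ are to be polynomial in $d$ and the actor stays in the kernel regime. On our task $\varepsilon_{\rm info}\le\epsilon$, yet the optimality gap is at least $(1-2\epsilon)\gamma$.

## 6 Conclusion

A privileged signal can remove a critic's approximation error entirely, but it cannot enlarge the set of policies that the actor can reach. For a diagonal actor with an analytic activation in the kernel regime, that set omits a two-frame motion detector until the radius is stretched-exponential. One connection within each pair of units suffices to represent the detector at linear size.

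The lower bounds are asymptotic and concern one recurrent layer with a linear readout. The constructions show that good policies exist, and we do not claim that Rec-NAC finds them. The exponents in our upper and lower bounds do not match, and determining the correct ones remains open.

## A Notation

The positive constants $C$ and $c$ may change from line to line. They depend at most on $\varrho$, and in Appendix B.5 also on $\alpha$. Pixel indices are taken modulo $d$. We write $\nabla^kq$ for the tensor of all ordered $k$-th partial derivatives of $q$. The norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor.

## B Proofs

### B.1 Proofs of Lemma 5.1 and Proposition 5.1

*Proof of Lemma 5.1.* Since $S$ is orthogonal, $\mathbb R^d$ is an orthogonal sum of invariant lines and of invariant planes on which $S$ is a rotation. Let $O$ be the identity on the lines. On each plane, let $O$ be a reflection that fixes the component of $u$. Then $O$ is orthogonal, $Ou=u$ and $OSO^{-1}=S^{-1}$.

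Hence $(Oy_0,Oy_1)$ given $\chi=1$ has the law of $(y_0,y_1)$ given $\chi=-1$. The observation map commutes with $O$, and $\langle u,Oo_t\rangle=\langle u,o_t\rangle$. The two conditional laws of the projected pair therefore agree. □

*Proof of Proposition 5.1.* Under the uniform policy, the actions are independent of the frames and of $\chi$. For fixed actions, each unit at time $1$ is a function of one pair from Lemma 5.1. Therefore
$$\mathbb E[F_1\chi]=\mathbb E[F_1a_1\chi]=0.$$

In part 1, $o_1=S^\chi o_0$, and $So_0\ne S^{-1}o_0$ almost surely because $d\ge3$. The history thus determines $\chi=Q_1^\pi$. A symmetric critic has error $1+\mathbb EF_1^2$, whereas a linear head can output $\chi$.

In part 2, $a_1$ is independent of $(i_1,\chi)$, so $\mathbb E[\psi(i_1)a_1\chi]=0$. Hence $\mathbb E[\Phi_1Q_1^\pi]=\mathbb E[\Phi_1a_1\chi]=0$. Expanding the square gives the claim. □

### B.2 Proof of Proposition 5.2

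*Proof.* For each $u$, the two pairs $(\langle u,G\rangle,\langle u,S^{\pm1}G\rangle)$ are centered Gaussian vectors. They have the same covariance, since $u^\top Su=u^\top S^{-1}u$. By (2) and linearity, every $p\in\mathcal R_\ell$ satisfies
$$\mathbb E[p(Y^+)\mid Z]=\mathbb E[p(Y^-)\mid Z]=:q(Z).$$

Write $Y^\pm=\sqrt{1-\kappa}\,(Z+A_\pm G)$, where $\|A_\pm\|_{\rm op}=\sqrt{2\kappa/(1-\kappa)}\le2\sqrt\kappa$. Apply Lemma C.3 to the polynomial $z\mapsto p(\sqrt{1-\kappa}\,z)$, once with $A_+$ and once with $A_-$. Each of $p(Y^+)$ and $p(Y^-)$ has the sign of $q(Z)$, except with probability $C\ell\sqrt\kappa$. □

### B.3 Proof of Theorem 5.1

We combine Maurey's sampling argument (see Barron, 1993) with polynomial approximation of the units, as used for sigmoidal networks by Livni et al. (2014).

*Proof.* **Step 1: Coupling.** Regard $\Delta_a$ as a function of $(y_0,y_1)$, computed without clipping. This changes $J/\gamma$ by at most $4e^{-d/2}\le C\sqrt\kappa$. The first frames of $Y^+$ and $Y^-$ agree, so the probabilities of the first action agree as well. By (1),
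$$|J(\pi)|/\gamma\le C\sqrt\kappa+\tfrac12\sum_{a=\pm1}\mathbb E\big|\tanh\Delta_a(Y^+)-\tanh\Delta_a(Y^-)\big|.\tag{3}$$

Fix $a$, and let $\mu$ be the unconditional law of $(y_0,y_1)$. Write $u_j=\|u_j\|\hat u_j$ with $\hat u_j$ a unit vector. Then $\Delta_a=\sum_jc_jf_j(\langle\hat u_j,y_0\rangle,\langle\hat u_j,y_1\rangle)$, where
$$f_j(\xi_0,\xi_1)=\tfrac12\sum_{b=\pm1}b\,\varrho\Big(w_j\varrho(\|u_j\|\xi_0+v_ja)+\|u_j\|\xi_1+v_jb\Big).$$

**Step 2: Reducing the width.** We may assume that some $c_j\ne0$. Sample $M=\lceil B^2/\kappa\rceil$ indices independently, with probabilities proportional to $|c_j|$. Average the corresponding functions $\operatorname{sign}(c_j)\big(\sum_i|c_i|\big)f_j$. The average has mean $\Delta_a$ and pointwise variance at most $CB^2/M$.

Some realization $\tilde\Delta$ therefore satisfies
$$\|\tilde\Delta-\Delta_a\|_{L^2(\mu)}\le C\sqrt\kappa .$$
It has $M$ terms, and its coefficients have absolute sum at most $B$.

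Put $R=\sqrt{2\log(4M/\kappa)}$. Each of the $2M$ projections in $\tilde\Delta$ is standard normal. All of them lie in $[-R,R]$, except with probability $4Me^{-R^2/2}=\kappa$.

**Step 3: Polynomial approximation.** By Cauchy's estimate, $\varrho'$ is bounded on $|\operatorname{Im}z|\le\tau/2$. Since $\varrho$ is real on $\mathbb R$, we have $|\operatorname{Im}\varrho(z)|\le C|\operatorname{Im}z|$ there.

Suppose that $|\operatorname{Im}\xi_0|,|\operatorname{Im}\xi_1|\le c_0/L$ for a small constant $c_0\le1$. Every argument of $\varrho$ in $f_j$ then has imaginary part at most
$$C(1+|w_j|)\|u_j\|c_0/L\le\tau/2$$
in absolute value. So $f_j$ is holomorphic and bounded by $C$ on this set.

Let $\eta=c_0/(2LR)$. Since $\sinh\eta\le2\eta$, the function $f_j(R\cos\phi_0,R\cos\phi_1)$ is holomorphic and bounded for $|\operatorname{Im}\phi_0|,|\operatorname{Im}\phi_1|\le\eta$. Its Fourier coefficient at $(k_0,k_1)$ is thus at most $Ce^{-\eta(|k_0|+|k_1|)}$ in modulus.

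This function is even in each variable. Truncating at $|k_0|+|k_1|\le\ell$ therefore gives a polynomial of degree at most $\ell$ in $(\xi_0,\xi_1)$. Its error on $[-R,R]^2$ is at most
$$C\sum_{n>\ell}ne^{-\eta n}\le C\eta^{-2}e^{-\eta\ell/2}.$$
Choose
$$\ell=\Big\lceil\frac2\eta\log\frac B{\eta^2\kappa}\Big\rceil\le CL\log^{3/2}(BL/\kappa).$$

Replacing each term of $\tilde\Delta$ by its polynomial gives $p\in\mathcal R_\ell$ with $|p-\tilde\Delta|\le C\kappa$, except with probability $\kappa$. Since tanh is bounded and $1$-Lipschitz,
$$\mathbb E_\mu|\tanh\Delta_a-\tanh p|\le C\sqrt\kappa .\tag{4}$$

**Step 4: From thresholds to softmax.** Let $\Gamma$ be an independent random variable with distribution function $(1+\tanh)/2$. Then $\tanh z=\mathbb E\operatorname{sign}(z-\Gamma)$. For each value of $\Gamma$, the polynomial $p-\Gamma$ belongs to $\mathcal R_\ell$. Proposition 5.2 gives
$$\mathbb E|\tanh p(Y^+)-\tanh p(Y^-)|\le C\ell\sqrt\kappa .\tag{5}$$

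The measure $\mu$ is the equal mixture of the laws of $Y^+$ and $Y^-$. Inserting (4) and (5) into (3) proves the theorem. □

### B.4 Proof of Theorem 5.2

All three constructions implement the motion correlator of Hassenstein & Reichardt (1956).

*Proof.* **A common criterion.** Let $\omega:\mathbb R^2\to\mathbb R$ be odd in each argument, with $|\omega(x,y)|\le C(1+|y|)$. Suppose that its mean is at least $c\kappa$ on a standard normal pair with correlation $\kappa$. Define
$$T_\omega=\sum_{j=1}^d\big[\omega(y_{0,j},y_{1,j+1})-\omega(y_{0,j},y_{1,j-1})\big].$$

Given $\chi$, the pairs $(y_{0,j},y_{1,j+\chi})$ are independent. The $j$-th summand involves only the two distinct pairs $j$ and $j-2\chi$. Hence $\mathbb E[\chi T_\omega\mid\chi]\ge c\kappa d$ and $\operatorname{Var}(T_\omega\mid\chi)\le Cd$. By Chebyshev's inequality, $\chi T_\omega\ge c\kappa d/2$, except with probability $C/(\kappa^2d)$.

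Suppose that an actor satisfies
$$\mathbb P\Big(\max_{a=\pm1}|\Delta_a-T_\omega|>C\Big)\le C/d.\tag{6}$$
Using (1) and $\tanh z\ge1-2e^{-2z}$, we obtain
$$J/\gamma\ge1-\frac C{\kappa^2d}-Ce^{-c\kappa d}\ge1-\frac{C'}{\kappa^2d}.$$
It remains to establish (6) in each class.

**Part 1.** For each $j$ and each $b,w\in\{\pm1\}$, use a block that on unclipped frames computes
$$g_t=\tanh(y_{t,j}),\qquad g'_t=\tanh(wg_{t-1}+y_{t,j+b}+a_t).$$
Give $g'$ the readout $-bw$ and $g$ the readout $0$. Put
$$f(z)=\tfrac12\big[\tanh(z+1)-\tanh(z-1)\big]=\frac{\sinh2}{\cosh2z+\cosh2}.$$
On unclipped frames $\Delta_a=T_\omega$, where $\omega(x,y)=f(y-\tanh x)-f(y+\tanh x)$.

This function is bounded, is odd in each argument, and has the sign of $xy$. Its mean at correlation $\kappa$ is
$$\iint\omega(x,y)\,\sinh\!\Big(\frac{\kappa xy}{1-\kappa^2}\Big)\,\frac{e^{-(x^2+y^2)/(2(1-\kappa^2))}}{2\pi\sqrt{1-\kappa^2}}\,dx\,dy .$$
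The integrand is nonnegative, and it is at least $c\kappa$ on $[1,2]^2$. This proves part 1.

**The mismatch bound.** The logit difference $\Delta$ of part 1 depends only on $(o_0,o_1)$. For any policy and signal,
$$\mathbb E\operatorname{Var}(Q_1^\pi\mid h_1,a_1)\le\mathbb E\operatorname{Var}(\chi\mid h_1)\le\mathbb E(\chi-\tanh\Delta)^2\le2\,\mathbb E(1-\chi\tanh\Delta)\le\frac C{\kappa^2d}.$$
At time $0$, the observation almost surely determines the state unless the frame is clipped. Since $|Q_0^\pi|\le1$, that time contributes at most $e^{-d/2}$. Later times contribute zero.

**A reduction for parts 2 and 3.** Take $\omega(x,y)=\operatorname{sign}(x)\,y$, whose mean is $\kappa\sqrt{2/\pi}$. We will represent $T_\omega$ outside a set of small probability. The idea resembles Alberti's (1991) theorem that a vector field agrees with a gradient outside a small set, although we do not use that theorem.

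Let $\mathcal E$ be the event that neither frame is clipped and $|y_{0,j}|\ge d^{-2}$ for all $j$. Then $\mathbb P(\mathcal E^c)\le C/d$. With $e_j$ the standard basis vectors, define
$$u_j^\pm=d^5e_j\pm d\,(e_{j+1}-e_{j-1}),\qquad K=3d^6.$$
For $u=u_j^\pm$, write $\xi_t=\langle u,y_t\rangle$. On $\mathcal E$ we have
$$d^3/3\le|\xi_0|\le K,\qquad|\xi_1|\le K,\tag{7}$$
and $\operatorname{sign}\xi_0=\operatorname{sign}y_{0,j}$. Consequently, on $\mathcal E$,
$$T_\omega=\frac1{2d}\sum_{j=1}^d\sum_{\pm}\pm\operatorname{sign}\big(\langle u_j^\pm,y_0\rangle\big)\,\langle u_j^\pm,y_1\rangle .$$
It therefore suffices to build, for each such $u$, an IndRNN with $\Delta_a=\operatorname{sign}(\xi_0)\,\xi_1+O(1)$ under (7).

**Part 2.** For each integer $|k|\le K$, use a unit with input vector $u$, action weight $1$, recurrent weight $2k$ and readout $-2k$. Then
$$\Delta_a=-\sum_{|k|\le K}2k\,f(2k\sigma+\xi_1),\qquad\sigma=\tanh(\xi_0+a).$$
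Replacing $\sigma$ by $\operatorname{sign}\xi_0$ changes this sum by at most $CK^3e^{-2d^3/3}=O(1)$.

Now let $\sigma=\pm1$. We have $0<f(z)\le Ce^{-2|z|}$, and $|2k\sigma+\xi_1|\ge|k|$ for $|k|>K$. Extending the sum to all integers thus costs $O(1)$. Telescoping and exponential decay give, respectively,
$$\sum_{k\in\mathbb Z}f(2k\sigma+\xi_1)=1,\qquad\sum_{k\in\mathbb Z}(2k\sigma+\xi_1)f(2k\sigma+\xi_1)=O(1).$$
Hence $\Delta_a=\sigma\xi_1+O(1)$. The width, gain and readout norm are polynomial in $d$.

**Part 3.** Let $n=K^3$, and define the odd polynomial
$$P(\xi)=\frac{\int_0^{\xi/K}(1-t^2)^n\,dt}{\int_0^1(1-t^2)^n\,dt}.$$
The denominator is at least $1/(n+1)$. So the coefficients of $P$ have absolute sum at most $(n+1)2^n$, and
$$|P(\xi)-\operatorname{sign}\xi|\le(n+1)e^{-K}\qquad\text{for }1\le|\xi|\le K.$$
Under (7), this gives $P(\xi_0)\xi_1=\operatorname{sign}(\xi_0)\xi_1+O(1)$. It suffices to approximate each monomial $\xi_0^k\xi_1$, for odd $k\le2n+1$, within $2^{-n}/(n+1)$.

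A unit with input vector $\beta u$, action weight $v$ and recurrent weight $w$ contributes
$$H(v,w,\beta)=\tfrac12\sum_{b=\pm1}b\tanh\big(w\tanh(\beta\xi_0+va)+\beta\xi_1+vb\big).$$
For either value of $a$, successive differentiation gives
$$\begin{aligned}
\partial_vH(0,w,\beta)&=\tanh'\big(w\tanh(\beta\xi_0)+\beta\xi_1\big),\\
\partial_w^k\partial_vH(0,0,\beta)&=\big(\tanh(\beta\xi_0)\big)^k\,\tanh^{(k+1)}(\beta\xi_1),\\
\partial_\beta^{k+1}\partial_w^k\partial_vH(0,0,0)&=(k+1)!\,\tanh^{(k+2)}(0)\;\xi_0^k\xi_1 .
\end{aligned}$$
The last line uses that $k$ is odd. The factor $\tanh^{(k+2)}(0)$ is a signed tangent number, hence a nonzero integer.

The function $H$ is holomorphic and bounded by $C$ on a polydisc of radius $c/K$. On the polydisc of half that radius, its derivatives of order $r=2k+3$ are at most $(CKr)^r$.

Replace the last derivative above by the corresponding forward difference quotient with step $h$. This quotient is an average of the same derivative over a box whose side lengths sum to less than $rh$. For small $h$, the error is therefore at most $rh(CKr)^r$. The quotient is a linear combination of $2(k+1)(k+2)$ units, with coefficients of absolute sum $(2/h)^{2k+2}$.

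Take $h=\exp(-d^{C_1})$ with $C_1$ a large absolute constant. This achieves the required accuracy and makes the gain at most $2$. After summing over the monomials and the vectors $u_j^\pm$, the width is $d^{O(1)}$ and the readout norm is $\exp(d^{O(1)})$. □

### B.5 Proof of Corollary 5.1

*Proof.* Put $r=\rho/\sqrt m$. Since $|J|\le\gamma$, we may assume
$$(1+r)\sqrt\kappa\log^{3/2}(\rho/\kappa)\le(\log2)^{3/2}.$$
Together with $1/d\le\kappa\le1/2$, this gives $r\le\sqrt d$ and $\log\rho\le d^{1/3}$.

Fix $\theta\in\Omega_\rho$. Let $\varphi(\theta_j)$ be the output at time $1$ of a unit with parameters $\theta_j=(w_j,U_j)$. The symmetric initialization gives
$$D_1=\sum_jc_j\big[\varphi(\theta_j)-\varphi(\theta_j^0)\big].$$
Because $\|x_t\|\le1$, the first and second derivatives of $\varphi$ are bounded by $C$ wherever $|w|\le\alpha+1$. Since $\varphi$ itself is bounded, each bracket is at most $Cr$ in absolute value, for every value of $r$.

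Call unit $j$ *typical* if $\|u_j^0\|\le1/2$. Let $\nu$ be the fraction of atypical units, so that $\mathbb E\nu\le e^{-d/2}$. These units contribute at most $C\rho\nu$ to $|D_1|$.

Next we stretch the displacements of the typical units and shrink their readouts. Put $h=\kappa/\rho$ and $k=\max(1,h/r)$, and define the IndRNN logit
$$\tilde D_1=\sum_{j\text{ typical}}\frac{c_j}k\Big[\varphi\big(\theta_j^0+k(\theta_j-\theta_j^0)\big)-\varphi(\theta_j^0)\Big].$$
If $k=1$, the typical terms are unchanged. Otherwise $kr=h\le1$, and Taylor's theorem bounds their total change by $C\sqrt m\,kr^2=C\kappa$. In both cases, uniformly over the inputs,
$$|D_1-\tilde D_1|\le C(\kappa+\rho\nu).$$

The network $\tilde D_1$ has readout norm at most $2\sqrt m/k\le2\rho^2/\kappa$ and gain at most $2(2+\alpha+r)$. Apply Theorem 5.1 to the policy that follows $\pi_\theta$ at time $0$ and uses $\tilde D_1$ at time $1$. By (1) and $r\le\rho$,
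$$|J(\pi_\theta)|\le C\gamma\Big[(1+r)\sqrt\kappa\log^{3/2}(\rho/\kappa)+\kappa+\rho\nu\Big].$$

The right-hand side does not depend on $\theta$. Finally, $\rho\,\mathbb E\nu\le e^{d^{1/3}-d/2}\le C\sqrt\kappa$. □

## C Auxiliary Results

This section proves the local concentration bound used in Appendix B.2. The rotation argument is due to Kane (2013). The passage to vector-valued polynomials and the use of successive derivative ratios follow Kelley & Meka (2022). Their Lemma 2.5 applies at noise variance of order $\ell^{-6}$. By averaging the ratios instead of bounding each one, we obtain the sign statement that we need at variance of order $\ell^{-2}$.

### C.1 Derivative ratios

**Lemma C.1.** *Let $f$ be a real trigonometric polynomial of degree at most $\ell$, and let $\phi$ be uniform on $[0,2\pi)$. For every $t>0$,*
$$\mathbb P\big(|f'(\phi)|>t|f(\phi)|\big)\le2\ell/t .$$

*Proof.* We use the classical proof of Kolmogorov's weak-type inequality. The claim is trivial for constant $f$, so let $n\ge1$ be the exact degree. With $z=e^{\mathrm i\phi}$, write $f=Az^{-n}\prod_{j=1}^{2n}(z-z_j)$, where all $z_j\ne0$. Since $f'/f$ is real,
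$$\frac{f'}f=\tfrac12\operatorname{Im}F(z),\qquad F(z)=\sum_{j=1}^{2n}\frac{z_j+z}{z_j-z}.$$

On $|z|=1$, replacing $z_j$ by $1/\bar z_j$ preserves the imaginary part of the $j$-th term. We may therefore assume in $F$ that all $|z_j|\ge1$. Then $\operatorname{Re}F\ge0$ on the unit disc, and $F(0)=2n$.

The rational function $H=F/(F+2t)$ is bounded on the disc and has nonnegative real part. Moreover, $\operatorname{Re}H\ge1/2$ wherever $|F|\ge2t$. The mean value property gives $\mathbb P(|F|\ge2t)\le2H(0)\le2n/t$. □

**Lemma C.2.** *Let $V$ be a vector-valued polynomial of degree at most $\ell$, and let $Z$ be standard Gaussian. For every $t>0$,*
$$\mathbb P\big(\|\nabla V(Z)\|>t\|V(Z)\|\big)\le384\,\ell/t .$$

*Proof.* Let $Z'$ and $W$ be further independent standard Gaussian vectors. Apply Lemma C.1 to $f(\phi)=\langle W,V(Z\cos\phi+Z'\sin\phi)\rangle$. By rotation invariance, the law of $(f(\phi),f'(\phi))$ does not depend on $\phi$. Hence
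$$\mathbb P\Big(|\langle W,\nabla V(Z)Z'\rangle|>\tfrac t6|\langle W,V(Z)\rangle|\Big)\le12\ell/t.\tag{8}$$

Condition on a value of $Z$ with $\|\nabla V\|>t\|V\|$. The variable $\langle W,\nabla V\,Z'\rangle$ has second moment $\|\nabla V\|^2$ and fourth moment at most $9\|\nabla V\|^4$. By the Paley–Zygmund inequality, its modulus exceeds $\|\nabla V\|/2$ with probability at least $1/16$.

Also $|\langle W,V\rangle|\le3\|V\|$, except with probability less than $1/32$. The event in (8) thus has conditional probability at least $1/32$, which proves the claim. □

### C.2 A polynomial has the sign of its local mean

**Lemma C.3.** *Let $p$ be a real polynomial of degree at most $\ell$. Let $Z$ and $G$ be independent standard Gaussian vectors, let $\|A\|_{\rm op}\le\delta$, and set $q(z)=\mathbb E\,p(z+AG)$. Then*
$$\mathbb P\big(\operatorname{sign}p(Z+AG)\ne\operatorname{sign}q(Z)\big)\le C\ell\delta$$
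*for an absolute constant $C$.*

*Proof.* We may assume that $p$ has degree exactly $\ell\ge1$. The polynomial $q$ has the same top-degree part. Hence, almost surely, $q(Z)\ne0$ and the ratios
$$R_j=\frac{\|\nabla^jq(Z)\|}{\|\nabla^{j-1}q(Z)\|},\qquad1\le j\le\ell,$$
are well defined. Lemma C.2 gives $\mathbb P(R_j>t)\le384\ell/t$.

For any polynomial $f$, the Hermite expansion gives $\operatorname{Var}f(G)=\sum_{k\ge1}\|\mathbb E\nabla^kf(G)\|^2/k!$. For $f(G)=p(z+AG)$, we have $\mathbb E\nabla^kf=(A^\top)^{\otimes k}\nabla^kq(z)$. Therefore
$$\frac{\operatorname{Var}(p(Z+AG)\mid Z)}{q(Z)^2}\le\sum_{k=1}^\ell\frac{(\delta^kR_1\cdots R_k)^2}{k!}.\tag{9}$$

By $k!\ge(k/e)^k$ and the inequality of arithmetic and geometric means,
$$\Big(\frac{\delta^kR_1\cdots R_k}{\sqrt{k!}}\Big)^{1/k}\le\frac{\sqrt e\,\delta}{k^{3/2}}\sum_{j\le k}R_j\le\Lambda,\qquad\text{where }\Lambda=\sqrt e\,\delta\sum_{j=1}^\ell j^{-3/2}R_j .$$
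If $\Lambda\le1/2$, the right-hand side of (9) is at most $\Lambda^2/(1-\Lambda^2)\le4\Lambda^2$. By Chebyshev's inequality, the conditional probability that the signs differ is thus always at most
$$\min(1,2\Lambda)^2\le\min(1,2\Lambda)^{6/5}.$$

Write $2\Lambda=\sum_jX_j$ with $X_j=2\sqrt e\,\delta j^{-3/2}R_j$. Since $\mathbb P(X_j>t)\le C\ell\delta j^{-3/2}/t$,
$$\mathbb E\min(1,X_j)^{6/5}=\int_0^1\tfrac65t^{1/5}\,\mathbb P(X_j>t)\,dt\le C\ell\delta\,j^{-3/2}.$$
Finally, $\min(1,2\Lambda)\le\sum_j\min(1,X_j)$, and Minkowski's inequality yields
$$\big\|\min(1,2\Lambda)\big\|_{L^{6/5}}\le(C\ell\delta)^{5/6}\sum_{j\ge1}j^{-5/4}.$$
The series converges. Raising both sides to the power $6/5$ proves the lemma. □
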